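\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\MD}{\operatorname{MDPH}^*}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}

\title{\bf Characterizing closed-form bivariate discrete phase-type distributions through common shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which bivariate discrete Markov reward ($\MD$) distributions have a closed-form mass function, meaning one that is matrix-geometric on each of finitely many lattice cones. They are exactly the $\MD$ distributions for which every integer-weighted, shifted minimum of the two coordinates is discrete phase-type. We also give necessary and sufficient conditions, with no genericity assumption, for a closed-form bivariate mass function to be $\MD$. As a consequence, every closed-form bivariate $\MD$ distribution is a finite mixture of common-shock models with integer loadings, once arbitrarily thin sectors around finitely many irrational directions are removed. Nothing needs to be removed when the matrices of the closed form are diagonalizable. An explicit example shows that exceptional directions do occur in general, and we trace them to a random walk that leaves no pole in the generating function.
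\end{abstract}

\section{Introduction}

Phase-type distributions owe their place in risk theory to the combination of a Markovian interpretation, explicit matrix formulas and many closure properties (see Bladt and Nielsen, 2017). In one dimension it is known exactly which explicit formulas have a Markovian interpretation. The answer, in terms of dominant poles, is due to Soittola (1976) for sequences and to O'Cinneide (1990) for distributions.

In several dimensions these features come apart. The reward construction of Kulkarni (1989) and its discrete version $\MD$ (Navarro, 2019) are Markovian, but in general have no explicit density or probability mass function (pmf); see Breuer (2014) for a semi-explicit formula. This has led to a sequence of tractable models, built from hitting times (Assaf et al., 1984) or from a shared initial state (Bladt, 2023; Bladt and Yslas, 2023). Conversely, a rational transform does not guarantee a Markov representation. Peralta (2026) showed this in continuous time, in dimension at least three, even when all projections are phase-type.

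Bladt, Cheung, Peralta and Woo (2025) added to these models the common-shock discrete phase-type (CDPH) class, which Bladt, Peralta and Yslas (2025) carried over to continuous time. The CDPH class lies inside $\MD$, it has an explicit joint pmf, and its minima and maxima are discrete phase-type (DPH). One may therefore ask how far such a class can be enlarged inside $\MD$ before these properties are lost, and whether anything other than common shocks can produce them.

In this paper we answer both questions for bivariate counts. Theorem \ref{th:min} shows that, within $\MD$, having a closed-form pmf is equivalent to having DPH weighted minima. Theorem \ref{th:main}, the main result, identifies the closed-form pmfs that are $\MD$ and those that are mixtures of common-shock models. The two classes almost coincide (Corollary \ref{co:shock}), but not quite. For $\varepsilon\ge0$, the pmf
\begin{equation}\label{eq:example}
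f_\varepsilon(n_1,n_2)\propto\big((n_2-\sqrt2\,n_1)^2+\varepsilon n_1+1\big)\,2^{-n_1-n_2}
\end{equation}
is $\MD$ if and only if $\varepsilon>0$, and it is never a common-shock mixture.

The closest earlier criteria known to us come from automata theory. Karhum\"aki (1977) and Lopez (2025) studied commutative series computed by automata with non-negative weights, and Lopez characterized those of polynomial growth through their maximal monomials. Our extreme terms follow that idea. Their series correspond to mixtures of vectors with independent coordinates. We must instead allow arbitrary reward chains, whose parts need not have closed forms even when the whole does. We analyse these parts by residues, in the spirit of Pemantle and Wilson (2004), and prove that their Gaussian contributions cancel.

Section \ref{sec:class} states the results and proves those that follow from the main theorem. Section \ref{sec:suff} constructs the Markov representations, Section \ref{sec:nec} proves that the conditions are necessary, and Section \ref{sec:concl} concludes.

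\section{The class of closed-form $\MD$ distributions}\label{sec:class}

\subsection{Background on DPH and $\MD$}

Let $\N=\{0,1,\dots\}$ and $z^n=z_1^{n_1}z_2^{n_2}$. We identify an array $f$ on $\N^2$ with its generating function $F(z)=\sum f(n)z^n$. A random vector is $\MD$ if it is the total reward of a terminating finite Markov chain which earns, at each step, a vector in $\N^2$ determined by its state. The univariate version is DPH, where we allow an atom at zero.

It is convenient to drop the normalization. Let $\cR$ be the smallest set of power series that contains the monomials $cz^n$ with $c\ge0$ and is closed under sums, products, and $A\mapsto(1-A)^{-1}$ for $A$ without constant term. Let $\cR_1$ be its univariate analogue. By the Kleene--Sch\"utzenberger theorem, $\cR$ consists of the path generating functions of finite directed graphs whose edges carry weights $cz^v$ with $c>0$ and $v\ne0$ (Berstel and Reutenauer, 2011). We use three standard consequences.
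\begin{itemize}
\item A pmf is $\MD$ if and only if it belongs to $\cR$. In one direction, eliminate the states without reward. In the other, normalize the edge weights by the total weight of the paths leaving each vertex, and use the edges as states.
\item If $f\in\cR$, then its \emph{sections} $f_r(n)=f(r+Nn)$, $r\in\{0,\dots,N-1\}^2$, belong to $\cR$. To see this, record the reward modulo $N$ in the state.
\item The support of an element of $\cR$ is a finite union of sets $n_0+\N v_1+\dots+\N v_k$.
\end{itemize}

An \emph{exponential polynomial} is a finite sum $\sum_\rho P_\rho(n)\rho^n$ with polynomials $P_\rho$ and distinct \emph{bases} $\rho$ having non-zero complex coordinates. This representation is determined by the values on any translate of a full-dimensional cone. A base is \emph{positive} if its coordinates are, and its \emph{phases} are the numbers $\rho_i/|\rho_i|$.

\begin{proposition}[Soittola, 1976; Berstel and Reutenauer, 2011, Chapter 8]\label{pr:soit}
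A non-negative sequence $a$ belongs to $\cR_1$ if and only if, for some $N$, each subsequence $j\mapsto a(r+Nj)$ is eventually zero or eventually an exponential polynomial with exactly one base of maximal modulus. That base is then positive.
\end{proposition}

\subsection{Definition, local forms and extreme terms}

An array has a \emph{closed form} if $\N^2$ can be partitioned into finitely many points, half-lines $n_0+\N v$ and cones $n_0+\N v+\N v'$ (with $v,v'$ linearly independent), on each of which the array agrees with an exponential polynomial. By the Jordan decomposition, it is equivalent to ask for formulas
\begin{equation}\label{eq:matgeo}
f(n_0+iv+jv')=\boldsymbol\alpha\boldsymbol A^i\boldsymbol B^j\boldsymbol\beta
\end{equation}
on the pieces of such a partition, with no sign constraints on the matrices. Closed forms are preserved by sums, convolutions and entrywise products (Bell and Smertnig, 2022, Lemma 3.3). From this and summation over the pieces, $f$ has a closed form if and only if $F$ is a polynomial divided by a product of binomials $1-cz^v$ with $c\in\C$.

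A \emph{common-shock mixture} is a finite mixture of distributions of the type
\begin{equation}\label{eq:shock}
n_0+Z_1v_1+\dots+Z_kv_k,\qquad n_0,v_i\in\N^2,\quad Z_1,\dots,Z_k\text{ independent and DPH}.
\end{equation}
Such a mixture is $\MD$ and has a closed form. Conditioning a CDPH vector on the state in which its two chains separate gives \eqref{eq:shock} with loadings $(1,1)$, $(1,0)$ and $(0,1)$.

We examine a closed form along each ray of the quadrant. For $\omega\in[0,1]$, use the coordinates
\[
m=m(n)=n_1+n_2,\qquad u=u(n)=\pm(n_2-\omega m).
\]
A \emph{direction} is a choice of $\omega$ and of the sign. For $\omega\in\{0,1\}$ we only use the sign that makes $u\ge0$ on $\N^2$. The direction is rational or irrational according to $\omega$. An exponential polynomial $E$ is the \emph{local form} of $f$ at a direction if, for some $\delta,K>0$, we have $f=E$ on
\[
\{K\le u\le\delta m\}\quad(\omega\text{ rational}),\qquad\{|u|\le\delta m,\ m\ge K\}\quad(\omega\text{ irrational}).
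\]

A closed-form array is \emph{reduced} if it has a local form at every direction and the phases of all their bases generate a torsion-free group. Every closed-form array has a modulus $N$ for which all its sections are reduced. Indeed, first choose $N$ so that $N\Z^2\subset\Z v+\Z v'$ for every cone of the partition. The sections then have local forms, finitely many in total. Their phases generate a finitely generated group, whose torsion disappears when $N$ is replaced by a suitable multiple.

Fix a direction and write
\[
E(n)=\sum c_{\rho,a,b}\,m^au^b\rho^n,\qquad|\rho^n|=e^{\gamma(\rho)m-\theta(\rho)u}.
\]
A \emph{term} of $E$ is a triple $(\rho,a,b)$ with $c_{\rho,a,b}\ne0$. It is \emph{principal} if $\gamma(\rho)$ is maximal. Order the exponents by
\[
(a,b)\preceq(a',b')\iff a\le a'\ \text{ and }\ a+b\le a'+b'.
\]
For triples, write $(\rho,a,b)\preceq(\rho',a',b')$ in either of the following cases:
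\begin{itemize}
\item $\rho=\rho'$ and $(a,b)\preceq(a',b')$;
\item $\omega$ is rational, $\rho^v=\rho'^{\,v}$ for the primitive $v\in\N^2$ with $u(v)=0$, $\theta(\rho)>\theta(\rho')$, and $a\le a'$.
\end{itemize}
The maximal principal terms for this partial order are the \emph{extreme terms} of $E$. If $E=0$ there are none.

\subsection{Relationships with common-shock distributions}

\begin{theorem}\label{th:main}
Let $f$ be a pmf on $\N^2$ with a closed form, and choose $N$ so that its sections are reduced. Then $f$ is $\MD$ if and only if every section satisfies the following conditions.
\begin{enumerate}
\item[\rm(C1)] Its restriction to every half-line $n_0+\N v$ belongs to $\cR_1$.
\item[\rm(C2)] At every direction, every extreme term has a positive base and a positive coefficient.
\item[\rm(C3)] At every irrational direction, every extreme term $(\rho,a,b)$ has $b$ even, and if $b\ge2$ then $(\rho,a+1,b-2)$ is $\preceq$ some term.
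\end{enumerate}
It is a common-shock mixture if and only if every section satisfies {\rm(C1)}, {\rm(C2)} and
\begin{enumerate}
\item[\rm(C3$'$)] At every irrational direction, every extreme term has $b=0$.
\end{enumerate}
In that case one can take $k=2$ in every component \eqref{eq:shock}.
\end{theorem}

The proof occupies Sections \ref{sec:suff} and \ref{sec:nec}. Condition (C3) has a probabilistic meaning. A lattice walk can follow an irrational direction only on average, so a factor $u^2$ must be accompanied by a variance of order $m$. We call an irrational $\omega$ \emph{diffusive} if (C3$'$) fails there for some section.

\begin{corollary}\label{co:shock}
Let $f$ be a bivariate $\MD$ pmf with a closed form.
\begin{enumerate}
\item[\rm(i)] There are finitely many diffusive $\omega$, and $f$ is a common-shock mixture if and only if there are none.
\item[\rm(ii)] There are none if the polynomials in the closed form have degree at most one. In particular, there are none if the matrices in \eqref{eq:matgeo} are diagonalizable.
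\item[\rm(iii)] Let $H$ be a finite Boolean combination of half-planes with rational boundary directions, of positive probability. Then $f$ conditioned on $H$ is a closed-form $\MD$ pmf. It is a common-shock mixture if $H$ avoids a sector around each diffusive $\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $P_\rho$ have total degree $D$. If the coefficient of $m^D$ is non-zero, then $(D,0)$ is its only maximal exponent. So a diffusive $\omega$ gives a zero $(1-\omega,\omega)$ of the top homogeneous part of one of finitely many polynomials. This proves (i). By (C3), a diffusive $\omega$ requires $D\ge2$, which proves (ii).

For (iii), the array $f1_H$ has a closed form, and we use a common modulus for $f$ and $f1_H$. Each local form of a section of $f1_H$ is either zero or the corresponding local form for $f$. The same holds for the tail of each restriction to a half-line. Hence the conditions are inherited, and the local forms vanish at the avoided directions.
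\end{proof}

\begin{example}
The pmf \eqref{eq:example} is reduced and satisfies (C1). For $\omega\ne2-\sqrt2$, its only extreme monomial is $m^2$, with a positive coefficient. For $\omega=2-\sqrt2$ and $u=n_2-\omega m$, its polynomial factor is
\[
(1+\sqrt2)^2u^2+\varepsilon(1-\omega)m-\varepsilon u+1 .
\]
Here (C2) holds and $u^2$ is extreme. So (C3$'$) always fails, while (C3) holds exactly when $\varepsilon>0$.

Under $f_0$, the probability generating function (pgf) of $a_1X_1+a_2X_2$, with $a_i\in\N$, has poles only at solutions of $t^{a_i}=2$. All these projections are therefore DPH by Proposition \ref{pr:soit}, although $f_0$ is not $\MD$. This is a discrete bivariate counterpart of the separation found by Peralta (2026).
\end{example}

\subsection{Closure under minima and maxima}

\begin{theorem}\label{th:min}
For a bivariate $\MD$ vector $(X_1,X_2)$, the following are equivalent.
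\begin{enumerate}
\item[\rm(a)] The joint pmf has a closed form.
\item[\rm(b)] $\min\{a_1X_1+c_1,\,a_2X_2+c_2\}$ is DPH for all integers $a_i\ge1$ and $c_i\ge0$.
\item[\rm(c)] All these minima have rational pgfs.
\end{enumerate}
The closed-form $\MD$ distributions form the largest subclass of bivariate $\MD$ that is closed under the maps $X\mapsto(a_1X_1+c_1,a_2X_2+c_2)$ and $X\mapsto(\min_iX_i,\max_iX_i)$.
\end{theorem}

\begin{proof}
The closed-form $\MD$ class is closed under the affine maps, under mixtures and under exchange of coordinates. By Corollary \ref{co:shock}(iii), applied to $\{n_1\le n_2\}$ and its complement, it is also closed under sorting. Since marginals of $\MD$ vectors are DPH, every member of any subclass with these closure properties satisfies (b). As (b) implies (c), it remains to prove that (c) implies (a). We separate inner and outer poles, as in the computation of diagonals by Furstenberg (1967).

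Let $S(n)=\mathbb P(X_1\ge n_1,X_2\ge n_2)$. Its generating function $\widehat S$ is rational, since
\[
(1-z_1)(1-z_2)\widehat S(z)=1-z_1F(z_1,1)-z_2F(1,z_2)+z_1z_2F(z).
\]
By this identity it suffices to show that each irreducible factor $Q$ of the reduced denominator of $\widehat S$, normalized by $Q(0)=1$, is a binomial. This is clear if the exponents of $Q$ lie on one ray. Otherwise, choose a primitive $v$ with positive entries whose ray strictly separates two of them. We have
\[
S(n+jv)=\mathbb P\big(\min\{v_2X_1+v_1n_2,\ v_1X_2+v_2n_1\}\ge v_1v_2j+v_2n_1+v_1n_2\big),
\]
so by (c) this sequence has a rational generating function in $j$. Complete $v$ to a basis $v,v'$ of $\Z^2$ and put $x=z^v$, $y=z^{v'}$. Then $\widehat S=\sum_{k\in\Z}S_k(x)y^k$ with all $S_k$ rational, and $Q$ contains both positive and negative powers of $y$.

Take a small torus $|z_1|=|z_2|=\delta$ near which $\widehat S$ converges and $|Q-1|<1$. It has the form $|x|=x_0$, $|y|=y_0$. For $|x|$ near $x_0$, the function $Q(x,\cdot)$ has winding number zero on $|y|=y_0$. So, for all but finitely many such $x$, it has zeros both inside and outside that circle.

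For each such $x$, the series $\widehat S_+=\sum_{k\ge0}S_k(x)y^k$ is a rational function of $y$ of bounded degree. Hence the Hankel matrix $(S_{k+l})_{k,l\ge0}$ has finite rank over $\C(x)$, and $\widehat S_+\in\C(x)(y)$ by Kronecker's criterion. Now $\widehat S_+$ has no poles inside the circle, and $\widehat S-\widehat S_+$ has none outside. But the irreducible $Q$ divides the reduced denominator of one of them, a contradiction.
\end{proof}

\section{Construction of Markov representations}\label{sec:suff}

Let $\cS\subset\cR$ consist of the finite sums of series $z^{n_0}a(z^v)a'(z^{v'})$ with $a,a'\in\cR_1$ and $v,v'\in\N^2\setminus\{0\}$. A pmf in $\cS$ is a common-shock mixture with $k=2$. We give two constructions on cones and then combine them.

\subsection{Independent shocks}

We say that $i^a\lambda^i$ is \emph{below} $i^{a'}\lambda'^{\,i}$ if $\lambda'>0$ and either $|\lambda|<\lambda'$, or $\lambda=\lambda'$ and $a\le a'$.

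\begin{lemma}\label{le:prod}
Let $E(i,j)$ be a real-valued exponential polynomial, and call a term $c\,i^a\lambda^ij^b\mu^j$ good if $c,\lambda,\mu>0$. Suppose that every term is below some good term in both variables. Then $E1_{\{i,j\ge M\}}\in\cS$ for all large $M$.
\end{lemma}

\begin{proof}
Replace each term that is not good by its real part, which is a sum of two products $x(i)y(j)$ of real exponential polynomials. Let $X(i)Y(j)$ be a good term above it. Then $x=o(X)$ or $y=o(Y)$, say the former. After sharing out the good terms among these products, it remains to treat $\varepsilon XY+xy$ with $\varepsilon>0$. We have
\[
\varepsilon XY+xy=\tfrac12(\varepsilon X+x/\delta)(Y+\delta y)+\tfrac12(\varepsilon X-x/\delta)(Y-\delta y).
\]
For small $\delta>0$, all four factors are eventually positive and have one base of maximal modulus. Their tails belong to $\cR_1$ by Proposition \ref{pr:soit}.
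\end{proof}

\subsection{A random walk along an irrational direction}

\begin{lemma}\label{le:walk}
Let $\omega$ be irrational and let $P(m,u)$ be a real polynomial. Suppose that every maximal exponent $(a,b)$ of $P$ has a positive coefficient and even $b$, and that $(a+1,b-2)$ is $\preceq$ some exponent of $P$ when $b\ge2$. Let $v,v'\in\N^2$ be a basis of $\Z^2$ with $u(v)<0<u(v')$. If $\mu=\min\{m(v),m(v')\}$ is large enough, then the restriction of $P$ to $C_M=\{iv+jv':i,j\ge M\}$ belongs to $\cR$ for all large $M$.
\end{lemma}

\begin{proof}
Choose $\pi,\pi'>0$ with $\pi+\pi'=1$ and $\pi u(v)+\pi'u(v')=0$, and put
\[
\Delta Q(n)=Q(n)-\pi Q(n-v)-\pi'Q(n-v').
\]
It suffices to prove that every $\Delta^lP$ is non-negative on $C_{M-1}$. Indeed, for $Q=\Delta^lP$, the series $(1-\pi z^v-\pi'z^{v'})\,Q1_{C_M}$ is the sum of $(\Delta Q)1_{C_M}$ and two boundary arrays. These are $\pi Q(n-v)$ on the half-line $i=M$ and $\pi'Q(n-v')$ on the half-line $j=M$. They are non-negative polynomial sequences, so they belong to $\cR$. Since $\Delta^lP=0$ for large $l$, descending induction gives $P1_{C_M}\in\cR$.

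From $u(v')m(v)-u(v)m(v')=1$ we get $|u(v)|,|u(v')|\le1$, so $|u|\le m/\mu$ on the cone. With $\bar m=\pi m(v)+\pi'm(v')$, Taylor's formula gives
\[
\Delta/\bar m=\partial_m-\kappa\,\partial_u^2+D,\qquad0<\kappa\le1/\mu,
\]
where $D$ is a combination of derivatives $\partial_m^\alpha\partial_u^\beta$ with $\alpha+\beta\ge2$ and $(\alpha,\beta)\ne(0,2)$.

Let $I_0\subset\N^2$ be the set of pairs that are $\preceq$ some exponent of $P$, and let $I_l=\{(a,b)\in\N^2:(a+l,b)\in I_0\}$. The maximal elements of $I_l$ have even $b$ and positive coefficients in $\partial_m^lP$. Moreover,
\begin{equation}\label{eq:diff}
(a,b)\in I_l,\ b\ge2\quad\Longrightarrow\quad(a+1,b-2)\in I_l .
\end{equation}
It is enough to check this for $l=0$. If $(a',b')\succeq(a,b)$ is maximal, then $(a+1,b-2)$ lies below $(a'+1,b'-2)$ when $b'\ge2$, and below $(a',0)$ when $b'=0$.

Call $(a,b)\in I_l$ \emph{deep} if $(a,b+1)\in I_l$. By \eqref{eq:diff}, the operators $\partial_m$ and $\partial_u^2$ map monomials of $I_l$ to monomials of $I_{l+1}$, and deep ones to deep ones. Likewise, $D$ maps every monomial of $I_l$ to deep monomials of $I_{l+1}$. Hence $Q_l=(\Delta/\bar m)^lP$ has its exponents in $I_l$, and its non-deep coefficients converge to those of $\partial_m^lP$ as $\mu\to\infty$.

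Suppose $I_l\ne\emptyset$, and let $H$ be the sum of its maximal monomials. By \eqref{eq:diff}, one of them is $m^{a^*}$, where $a^*\ge a+b/2$ for all $(a,b)\in I_l$. We bound the other monomials on the cone.
\begin{itemize}
\item A non-deep, non-maximal monomial lies below a maximal one of the same total degree. Its modulus is at most $H/\mu$.
\item A deep monomial has modulus at most $H/\sqrt m$. For $|u|\ge\sqrt m$ this follows from $m^a|u|^{b+1}\le H$. For $|u|\le\sqrt m$ it follows from $a+b/2\le a^*-1/2$.
\end{itemize}
Thus $Q_l\ge(c-C/\mu-C'/\sqrt m)H$ for large $\mu$, where $c>0$ and $C$ do not depend on $v,v'$. Taking first $\mu$ and then $M$ large completes the proof.
\end{proof}

\subsection{Sufficiency in Theorem \ref{th:main}}

Since $F(z)=\sum_rz^rF_r(z_1^N,z_2^N)$, we may assume that $f$ is a reduced array. Let $\mathcal K=\cR$ under (C1)--(C3), and $\mathcal K=\cS$ if (C3$'$) also holds. Suppose that $f\notin\mathcal K$.

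For a basis $v,v'\in\N^2$ of $\Z^2$, call $C(v,v')=\{iv+jv':i,j\ge1\}$ \emph{bad} if the restriction of $f$ to it is not in $\mathcal K$. By (C1), the restriction of $f$ to a half-line belongs to $\cS$. Therefore the cone of the standard basis is bad. Also, if $C(v,v')$ is bad, then so is $C(v,v+v')$ or $C(v+v',v')$. This yields an infinite nested sequence of bad cones.

We reach a contradiction by showing that, for one of these cones, the restriction of $f$ to $\{i,j\ge M\}$ belongs to $\mathcal K$. This is enough, because the rest of the cone is a finite disjoint union of half-lines.

\emph{Case 1: one generator $v$ is eventually constant.} The other is $v'=w+Lv$ with $L\to\infty$. Take the rational direction with $u(v)=0<u(w)$. For large $L$ and $M$, the array $f$ equals its local form $E$ on $\{i,j\ge M\}$, and we may assume $E\ne0$. Substitute $m=i\,m(v)+j\,m(v')$ and $u=j\,u(w)$. A term $(\rho,a,b)$ becomes a combination of
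\[
i^kj^{a+b-k}(\rho^v)^i(\rho^{v'})^j,\qquad0\le k\le a.
\]
An extreme term has the largest $a$ among the terms with its base and total degree. Since $m(v')\to\infty$, condition (C2) shows that all the monomials it produces have positive total coefficients for large $L$. They are therefore good.

By the definition of $\preceq$, each monomial produced by a principal term is below the monomial with the same $k$ produced by an extreme term. If $\rho$ is a non-principal base and $\rho'$ is the base of an extreme term, then $|\rho^v|<\rho'^{\,v}$ and, for large $L$, $|\rho^{v'}|<\rho'^{\,v'}$. So Lemma \ref{le:prod} applies.

\emph{Case 2: both generators change infinitely often.} Then $m(v),m(v')\to\infty$, and the cones shrink to a ray strictly inside each of them. The ray is irrational, since a lattice point on it would satisfy $m\ge m(v)+m(v')$. Again $f=E$ on $\{i,j\ge M\}$, and we may assume $E\neq0$. By (C2), all principal bases are positive. Far enough along the sequence, they exceed the non-principal bases in modulus at both $v$ and $v'$.

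Under (C3$'$), a principal polynomial $P_\rho$ of total degree $D$ has a coefficient $c>0$ at $m^D$. Its coefficient at $i^kj^{D-k}$ is $\binom Dkm(v)^km(v')^{D-k}(c+o(1))$, which is positive. So Lemma \ref{le:prod} applies.

Under (C3), write
\[
E=\sum_{\rho\text{ principal}}(P_\rho-\varepsilon)\rho^n+\Big(\varepsilon\sum_{\rho\text{ principal}}\rho^n+\sum_{\rho\text{ not principal}}P_\rho\,\rho^n\Big).
\]
For small $\varepsilon>0$, Lemma \ref{le:walk} applies to each $P_\rho-\varepsilon$, and multiplication by $\rho^n$ preserves $\cR$. Lemma \ref{le:prod} applies to the bracket. This proves sufficiency. \qed

\section{Asymptotics of reward distributions}\label{sec:nec}

Fix a direction. Asymptotic statements below refer to $m\to\infty$ on every \emph{strip}, that is, with $u$ in an arbitrary fixed bounded set. We write $O(m^{-\infty})$ for decay faster than every power of $m$.

Expansions in the functions $m^au^b\rho^n$, with $a$ real, have unique coefficients. For rational $\omega$ this holds even if only strips in $\{u\ge K\}$ are used. To see this, compare the largest $\gamma(\rho)$ and then the largest $a$. It suffices to show that a finite sum $H(n)=\sum p_\rho(u)\rho^n$, with polynomials $p_\rho$ and $\gamma(\rho)=0$, vanishes if it tends to zero. By the pigeonhole principle there are $n_j\in\Z^2$ with $m(n_j)\to\infty$, $u(n_j)\to0$ and $\rho^{n_j}\to1$ for every $\rho$. For rational $\omega$ we may take $u(n_j)=0$. Then $H(n)=\lim H(n+n_j)=0$ on a half-plane. The same argument applies to sequences on a single rational line.

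\subsection{Products of renewal measures}

By distributivity, every element of $\cR$ is a finite sum of \emph{renewal products}
\[
G(z)=cz^{n_0}\prod_i(1-A_i(z))^{-1},
\]
where $c>0$ and the $A_i\in\cR$ are non-zero and have no constant term. We call the points in the support of an $A_i$ \emph{steps}. If $n'$ is a sum of steps, then the coefficients $g$ of $G$ satisfy
\begin{equation}\label{eq:super}
g(n+n')\ge c(n')\,g(n)\quad\text{for all }n,\text{ with }c(n')>0.
\end{equation}

From now on write $G(s,\theta)=\sum g(n)e^{-sm+\theta u}$, and similarly for $A_i$. By induction on the definition of $\cR$, each of its elements converges on an open set of real pairs $(s,\theta)$. Hence $A_i(L_i(\theta),\theta)=1$ defines a real-analytic function $L_i$ on $\mathbb R$. With expectations taken under the tilted step distribution,
\[
L_i'=\frac{\mathbb E\,u}{\mathbb E\,m},\qquad L_i''=\frac{\mathbb E(u-L_i'm)^2}{\mathbb E\,m}.
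\]
So $L_i$ is affine if the steps of $A_i$ lie on one ray, and $L_i''>0$ otherwise. Put
\[
h_g=\max_iL_i,\qquad\gamma_g=\inf h_g\in[-\infty,\infty).
\]
The series $G(s,\theta)$ converges exactly when $s>h_g(\theta)$. Therefore
\begin{equation}\label{eq:upper}
g(n)=O(e^{\gamma'm})\quad\text{for every }\gamma'>\gamma_g.
\end{equation}

Suppose that $\theta_g$ minimizes $h_g$, and define a positive base by $\rho_g^n=e^{\gamma_gm-\theta_gu}$. Factor $i$ is \emph{critical} if $L_i(\theta_g)=\gamma_g$. Put $c_i=L_i'(\theta_g)$ and $\sigma_i=L_i''(\theta_g)/2$. A critical factor is
\[
\textit{rising}\text{ if }c_i>0,\quad\textit{falling}\text{ if }c_i<0,\quad\textit{flat}\text{ if }c_i=\sigma_i=0,\quad\textit{curved}\text{ if }c_i=0<\sigma_i .
\]
Let $p$, $q$ and $t_0$ count the rising, falling and flat factors, and let $t$ count the flat and curved factors together. Flat factors exist only for rational $\omega$. Since $\theta_g$ is a minimizer, $p\ge1$ implies $q+t\ge1$.

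\begin{lemma}\label{le:exp}
We have
\[
g(n)=\rho_g^n\Big(\sum_\chi\chi(n)\big(P_\chi(m,u)+J_\chi(m,u)\big)+W(n)+O(m^{-\infty})\Big),
\]
where $\chi$ runs over finitely many characters of $\Z^2$ of finite order, the $P_\chi$ are polynomials, and the following hold.
\begin{enumerate}
\item[\rm(i)] Each $J_\chi$ has an asymptotic expansion
\begin{equation}\label{eq:J}
J_\chi\sim\sum_{l\ge l_0}m^{-(l+1)/2}\,\Phi_l\Big(\frac u{\sqrt m}\Big),\qquad\Phi_l(y)=\frac1{2\pi\ii}\int_{\re\eta=1}\eta^l\,\Psi_l(\eta^2)\,e^{-y\eta}\,d\eta,
\end{equation}
where $l_0\in\Z$ and $\Psi_l(\xi)$ is a finite sum of polynomials in $\xi$ times $e^{\sigma\xi}$ with $\sigma>0$.
\item[\rm(ii)] If $t_0=0$ then $W=0$. Otherwise $W$ is, on each line $u=\mathrm{const}$, a polynomial in $m$ with periodic coefficients. For large $u$ it is an exponential polynomial whose terms $(\rho,a,b)$ have $a<t_0$, $\theta(\rho)>0$, and $\rho^v$ a root of unity for $v\in\Z^2$ with $u(v)=0$.
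\end{enumerate}
\end{lemma}

\begin{proof}
Dividing $g(n)$ by $\rho_g^n$, we may assume $\gamma_g=\theta_g=0$. The critical $A_i$ then have total mass one, and the others have smaller mass. Put $G_m(\theta)=\sum_{m(n)=m}g(n)e^{\theta u(n)}$. Then
\begin{equation}\label{eq:inv}
g(n)=\frac1{2\pi\ii}\int G_m(\theta)e^{-\theta u}\,d\theta,\qquad G_m(\theta)=\frac1{2\pi\ii}\int G(s,\theta)e^{sm}\,ds .
\end{equation}
Both integrands are $2\pi\ii$-periodic, and both integrals run over one vertical period. The first is on the imaginary axis and the second is far to the right.

\emph{The poles in $s$.} A purely imaginary pair $(s_1,\theta_1)$ defines the character $\chi(n)=e^{s_1m-\theta_1u}$. We have $A_i(s_1,\theta_1)=1$ exactly when factor $i$ is critical and $\chi=1$ on its steps. In that case, for small $(s,\theta)$,
\[
1-A_i(s_1+s,\theta_1+\theta)=1-A_i(s,\theta)=(s-L_i(\theta))\,U_i(s,\theta),
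\]
with $U_i$ analytic and $U_i(0,0)>0$. Call $\chi$ \emph{special} if the steps of these factors span $\mathbb R^2$. There are finitely many special characters, and each has finite order. At any other character these factors share a single linear function $L_i$.

Fix $\theta_1$ and move the $s$-contour to $\re s=-c$ for a small $c>0$. Uniformly for $\theta$ in a small disc,
\[
G_m(\theta_1+\theta)e^{-(\theta_1+\theta)u}=\sum_\chi\chi(n)\sum_LR_{\chi,L}(\theta,m)\,e^{mL(\theta)-\theta u}+O(e^{-cm}).
\]
Here $\chi$ runs over the finitely many poles $s_1$ modulo $2\pi\ii$, and $L$ over the distinct functions $L_i$ present there. Each $R_{\chi,L}$ is a polynomial in $m$. Its coefficients are analytic in $\theta$, except for a possible pole at $0$ when $\chi$ is special. Also $\re L(\theta)\le L(\re\theta)$, because the $A_i$ have non-negative coefficients.

\emph{The integral in $\theta$.} Cover the period by finitely many such discs, so that each $\theta_1$ belonging to a special character lies only in its own disc. Take a subordinate smooth partition of unity on the axis. Near each of these $\theta_1$, where the cutoff equals one, deform the contour in \eqref{eq:inv} by a small smooth bump to the right. There are four kinds of contribution.

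If $L$ is falling, then $\re L\le0$ and $L'\ne0$ on the contour. Repeated integration by parts gives $O(m^{-\infty})$.

If $L$ is rising, the same holds after the bump is moved to the left. This leaves the residue at $\theta=0$, a polynomial in $(m,u)$ which vanishes unless $\chi$ is special. The sum of these residues is $P_\chi$.

Curved $L$ occur only at special $\chi$. The sum of their terms $R_{\chi,L}e^{mL}$ is
\begin{equation}\label{eq:curved}
\frac1{2\pi\ii}\oint\theta^2G(s_1+x\theta^2,\theta_1+\theta)\,e^{xm\theta^2}\,dx=\sum_{l\ge l_0}\theta^l\,\Psi_l(m\theta^2).
\end{equation}
The integral runs along small circles around the $\sigma_i$ of the curved factors, and the right side comes from the Laurent expansion of $\theta^2G$ in $\theta$. Near $\theta=0$, move the contour to $\re\theta=m^{-1/2}$ and put $\theta=\eta/\sqrt m$. There $|e^{x\eta^2}|\le Ce^{-c|\eta|^2}$, and the part of the contour away from $\theta=0$ contributes an exponentially small amount. Truncating the Laurent series and integrating gives \eqref{eq:J}.

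If $L$ is flat, the poles $s_1$ do not depend on $\theta$, and each $e^{s_1}$ is a root of unity. The cutoffs add up to one, so these contributions combine into
\[
W(n)=\frac1{2\pi\ii}\int_{\re\theta=\delta}\ \sum_{s_1}\sum_{a<t_0}e^{s_1m}m^aR_{s_1,a}(\theta)\,e^{-\theta u}\,d\theta ,
\]
taken over one period, with $\delta>0$ small. Since $G$ is rational, $R_{s_1,a}$ is rational in $e^{\theta/d}$, where $d$ is the denominator of $\omega$. For large $u$ we can move the contour to $\re\theta=+\infty$, and the residues give (ii).
\end{proof}

We next describe $P_1$, the polynomial of the trivial character. Define the \emph{anchors} of $g$ to be the following exponents:
\begin{equation}\label{eq:anchors}
\begin{array}{ll}
\text{none}&\text{if }p=0,\\
(p+q+t-2,\,0)&\text{if }p,q\ge1,\\
(t-1,\,p-1)&\text{if }p\ge1,\ q=0,\ t=t_0,\\
(t-1+j,\,p-1-2j),\ \ 0\le j\le(p-1)/2,&\text{if }p\ge1,\ q=0,\ t>t_0.
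\end{array}
\end{equation}

\begin{lemma}\label{le:anchor}
Every anchor has a positive coefficient in $P_1$, and every exponent of $P_1$ is $\preceq$ an anchor.
\end{lemma}

\begin{proof}
Normalize as before. Near the origin $G=B/\prod(s-L_i(\theta))$, where the product runs over the $k=p+q+t$ critical factors, $B$ is analytic and $B(0,0)>0$. By construction,
\[
P_1=\Res_{\theta=0}\ \sum_{L\text{ rising}}\ \Res_{s=L(\theta)}G(s,\theta)e^{sm-\theta u},
\]
which is zero if $p=0$.

Let $p,q\ge1$. The substitution $s=x\theta$ gives
\[
P_1=\Res_{\theta=0}\frac1{2\pi\ii}\oint\frac{\theta^{1-k}B(x\theta,\theta)\,e^{\theta(xm-u)}}{\prod(x-L_i(\theta)/\theta)}\,dx,
\]
along small circles around the positive $c_i$. So $P_1$ has total degree at most $k-2$. Its coefficient at $m^{k-2}$ is $B(0,0)/(k-2)!$ times
\[
\sum_{c>0}\Res_{x=c}\frac{x^{k-2}}{\prod(x-c_i)}=\frac1{2\pi\ii}\int_{\ii\mathbb R}\frac{dy}{\prod(1-c_iy)},
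\]
where we put $x=1/y$. This is the density at zero of $\sum c_i\xi_i$ for independent standard exponential $\xi_i$. It is positive because the $c_i$ take both signs.

Let $p\ge1$ and $q=0$. The sum of all the residues in $s$ near the origin is analytic in $\theta$. So we may replace the rising residues by minus the others, which gives
\[
P_1=-\frac1{(2\pi\ii)^2}\oint_{|\theta|=\delta}\oint_{|s|=\delta^{3/2}}G(s,\theta)e^{sm-\theta u}\,ds\,d\theta .
\]
On this torus $X=s/\theta$ and $Y=\theta^2/s$ are small, with $\theta=XY$ and $s=X^2Y$. We have $G=(-\theta)^{-p}s^{-t}H(X,Y)$, where $H$ is analytic at the origin and
\[
H(0,Y)=c\prod_{i\text{ curved}}(1-\sigma_iY)^{-1},\qquad c>0.
\]
A monomial $X^iY^j$ of $H$ contributes only to the exponent $(t-1+j-i,\ p-1-2j+i)$, and distinct monomials give distinct exponents. For $i=0$ the contribution is the coefficient of $Y^j$ divided by $(t-1+j)!\,(p-1-2j)!$. Hence the anchors have positive coefficients.

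If there is no curved factor, then $H$ is a power series in $X$ and $XY$. Thus $j\le i$, and all exponents are $\preceq(t-1,p-1)$. Otherwise put $j^*=\lfloor(p-1)/2\rfloor$. For $j\le j^*$ the exponent lies below the $j$th anchor. For $j>j^*$ its total degree is $t+p-2-j\le t-1+j^*$, so it lies below the last anchor.
\end{proof}

\subsection{Cancellation of the Gaussian terms}

The next proposition compares a sum of renewal products with a closed form. It also controls those extreme terms that are too small to affect the order of magnitude of the sum.

\begin{proposition}\label{pr:cancel}
Let $\mathcal G$ be a non-empty finite family of renewal products with a common finite value $\gamma_g=\gamma$. Suppose that each $h_g$ has a largest minimizer, which we take as $\theta_g$. Suppose also that
\[
\sum_{g\in\mathcal G}g(n)=E(n)+O(e^{\gamma m}m^{-\infty})
\]
on strips (in $\{u\ge K\}$ if $\omega$ is rational), where $E$ is an exponential polynomial whose phases lie in a torsion-free group $\Gamma$. Then the set
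\[
\mathcal A=\{(\rho_g,a,b):g\in\mathcal G,\ (a,b)\text{ an anchor of }g\}
\]
is non-empty. Its maximal elements are exactly the extreme terms of $E$, and they have positive coefficients.
\end{proposition}

\begin{proof}
\emph{Step 1: the terms $J_\chi$ cancel.} Fix a base $\rho$ and add the expansions \eqref{eq:J} over all pairs $(g,\chi)$ with $\rho_g^n\chi(n)=\rho^n$. Keep the notation $\Phi_l,\Psi_l$ for the sums. The coefficient of $u^jm^{-(l+j+1)/2}\rho^n$ in this sum is $\Phi_l^{(j)}(0)/j!$. Half-integer powers of $m$ occur neither in $E$ nor in any $P_\chi$ or $W$. By uniqueness, $\Phi_l^{(j)}(0)=0$ whenever $l+j$ is even. Since $\Phi_l$ is entire,
\[
\Phi_l(y)+(-1)^l\Phi_l(-y)=0 .
\]
The substitution $\eta\mapsto-\eta$ shows that $(-1)^l\Phi_l(-y)$ is the integral in \eqref{eq:J} taken along $\re\eta=-1$. The integrals along the two lines differ by the residue at zero, which is a polynomial in $y$. Hence $2\Phi_l$ is a polynomial. But $|\Phi_l(y)|\le Ce^{-y}$ for real $y$, so $\Phi_l=0$. Uniqueness of the Fourier transform gives $\Psi_l=0$.

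\emph{Step 2: for each $g\in\mathcal G$ there is $(\rho_g,a,b)\in\mathcal A$ with $a\ge t_0-1$.} If $p\ge1$, this is clear from \eqref{eq:anchors}. Let $p=0$. Since $\theta_g$ is the largest minimizer, $g$ has a curved factor.

Consider all members of $\mathcal G$ that have the same minimizer and a curved factor. Give each the weight $p+q+2t$, and let $w$ be the largest weight. By \eqref{eq:curved} with $\chi=1$, the first coefficient belonging to the base $\rho_g$ is
\[
\Psi_{2-w}(\xi)=\sum_{\sigma>0}\Res_{x=\sigma}e^{x\xi}R(x),\qquad R(x)=\sum_{g'\text{ of weight }w}\frac{(-1)^{p'}C_{g'}}{\prod_i(x-\sigma_i')} .
\]
Here primes refer to $g'$, we have $C_{g'}>0$, and the product runs over the flat and curved factors of $g'$. By Step 1, $R$ has no positive pole. If every $p'$ were zero, then $R$ would tend to $+\infty$ as $x$ decreases to the largest $\sigma'_i$, which is positive. So some $g'$ of weight $w$ has $p'\ge1$.

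By \eqref{eq:anchors}, this $g'$ has an anchor with $a\ge w/2-2$. Finally $w\ge2(t_0+1)$, because $g$ has a curved factor. This proves the claim, and in particular $\mathcal A\ne\emptyset$.

\emph{Step 3: comparison.} By Step 1 and uniqueness, $E$ has no terms with $\gamma(\rho)>\gamma$, and its terms with $\gamma(\rho)=\gamma$ add up to
\[
\sum_{g\in\mathcal G}\rho_g^n\Big(\sum_\chi\chi(n)P_\chi+W\Big)\qquad(u\text{ large}).
\]
The terms of this sum with a phase outside $\Gamma$ must cancel among themselves, so we discard them. This removes every $\chi\ne1$. It also removes every term of $\rho_g^nW$ with $\rho^v\ne\rho_g^v$, where $v$ is the primitive vector of the direction.

By Lemma \ref{le:exp}(ii) and Step 2, the remaining terms of $\rho_g^nW$ lie strictly below elements of $\mathcal A$. By Lemma \ref{le:anchor}, each term of $\rho_g^nP_1$ either is an anchor with a positive coefficient or lies strictly below one. So every principal term of $E$ lies below a maximal element of $\mathcal A$, and these maximal elements receive only positive contributions.
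\end{proof}

\subsection{Necessity in Theorem \ref{th:main}}

Let $f\in\cR$ be a reduced section of the given pmf. Note that $f$ is bounded. Write $f$ as a sum of renewal products.

\subsubsection*{\emph{Conditions {\rm(C2)}, {\rm(C3)} and {\rm(C3$'$)}}}

Fix a direction with local form $E\ne0$. If it is rational, discard the products having no step with $u>0$, since they vanish for large $u$. Let $\gamma$ be the largest remaining $\gamma_g$, and let $\mathcal G$ consist of the products attaining it. By \eqref{eq:upper} and uniqueness, $\gamma(\rho)\le\gamma$ for all bases of $E$. In particular $\mathcal G$ is non-empty and $\gamma$ is finite. The other products contribute $O(e^{\gamma m}m^{-\infty})$.

We check that $h_g$ has a largest minimizer for each $g\in\mathcal G$. A step $n$ of weight $c$ gives $h_g(\theta)\ge(\theta u(n)+\log c)/m(n)$. This settles the case in which $u$ takes both signs on the steps.

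If $\omega$ is irrational, there is no other case. Indeed, the supports of the $A_i$ are finite unions of sets $n_0+\N v_1+\dots+\N v_k$, and $u$ vanishes at no non-zero lattice point. If $u$ had one sign on the steps, we would have $|u|\ge\delta m$ on all of them, for some $\delta>0$. All $L_i'$ would then have one sign and modulus at least $\delta$, giving $\gamma_g=-\infty$.

In the remaining case $\omega$ is rational, all steps have $u\ge0$, and some step has $u>0$. So $h_g\to\infty$ as $\theta\to+\infty$. We can choose $\theta_*$ so negative that
\[
\sum_{u(n)\ge K}f(n)e^{-sm+\theta_*u}<\infty\quad\text{for every }s>\gamma .
\]
For this, use $f=E$ where $u\le\delta m$, and the boundedness of $f$ elsewhere. Apply \eqref{eq:super} with $u(n')$ large. It shows that $G(s,\theta_*)<\infty$ for all $s>\gamma$. Hence $h_g(\theta_*)\le\gamma$, and a largest minimizer exists.

Proposition \ref{pr:cancel} now gives (C2). Let $\omega$ be irrational. Reversing the sign of $u$ keeps the extreme terms and multiplies their coefficients by $(-1)^b$, so (C2) forces $b$ to be even. There are no flat factors, so an anchor with $b\ge2$ comes from the last line of \eqref{eq:anchors}. Then $(a+1,b-2)$ is an anchor of the same product, and it lies below an extreme term. This proves (C3).

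For a common-shock mixture, condition on the residues of the $Z_i$ modulo $N$. Each section becomes a sum of renewal products in which every factor has its steps on one ray. At an irrational direction we then have $t=0$. Only the second line of \eqref{eq:anchors} can give an anchor, which proves (C3$'$).

\subsubsection*{\emph{Condition {\rm(C1)}}}

Let $\ell$ be a lattice line $u=\mathrm{const}$ of a rational direction. We claim that each renewal product $g$ either has finite support on $\ell$ or has the following property.
\begin{itemize}
\item[$(*)$] For some real $\gamma$, the sequence $e^{-\gamma m}g$ on $\ell$ has an asymptotic expansion in powers of $m^{-1/2}$ with periodic coefficients, and it is not $O(m^{-\infty})$.
\end{itemize}

Suppose first that $u\ge0$ on all steps; the case $u\le0$ is symmetric. Take a graph for $g$ in which every vertex lies on a complete path. Since $u$ is bounded below on the support of $g$, every cycle has $u\ge0$. Thus $u$ is bounded below on all subpaths, and its running value stays in a finite set along the paths ending on $\ell$. Recording this value in the state shows that $g|_\ell\in\cR_1$. Proposition \ref{pr:soit} gives the claim.

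Suppose next that $u$ takes both signs on the steps, and that $\ell$ meets the support of $g$. Lemma \ref{le:exp} gives the expansion with $\gamma=\gamma_g$. The values of $u$ on sums of steps form a group. So if $e^{-\gamma m}g$ were $O(m^{-\infty})$ on $\ell$, then by \eqref{eq:super} it would be so on every strip. This contradicts Proposition \ref{pr:cancel} with $\mathcal G=\{g\}$ and $E=0$.

By non-negativity, the claim passes to finite sums, and hence to every array in $\cR$. Suppose that such an array is eventually a non-zero exponential polynomial on $\ell$. Then $(*)$ and uniqueness show that its bases of maximal modulus are positive multiples of roots of unity.

Finally, $f$ is eventually an exponential polynomial on any half-line $n_0+\N v$. Split this sequence into arithmetic subsequences whose phases generate a torsion-free group. Up to finitely many terms, each subsequence is the restriction of a section of $f$ to a line. So it is eventually zero or has exactly one base of maximal modulus. Proposition \ref{pr:soit} gives (C1), and the proof of Theorem \ref{th:main} is complete. \qed

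\section{Conclusion}\label{sec:concl}

For bivariate $\MD$ counts, a closed-form pmf and phase-type weighted minima turn out to be the same requirement, and we have described all the distributions that meet it. Common shocks with integer loadings account for them, except near finitely many irrational directions. There a two-step random walk provides the missing construction.

Our results concern two dimensions and discrete time. They do not characterize $\MD$ distributions without a closed form, and they give no bound on the number of phases. Extensions to higher dimensions and to the continuous class of Kulkarni (1989) are natural next steps.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Assaf, D., Langberg, N. A., Savits, T. H. and Shaked, M. (1984). Multivariate phase-type distributions. \emph{Operations Research} 32, 688--702.

Bell, J. and Smertnig, D. (2022). $D$-finite multivariate series with arithmetic restrictions on their coefficients. arXiv:2202.00415.

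Berstel, J. and Reutenauer, C. (2011). \emph{Noncommutative Rational Series with Applications}. Cambridge University Press.

Bladt, M. (2023). A tractable class of multivariate phase-type distributions for loss modeling. \emph{North American Actuarial Journal} 27, 710--730.

Bladt, M., Cheung, E. C. K., Peralta, O. and Woo, J.-K. (2025). Modeling discrete common-shock risks through matrix distributions. arXiv:2502.21172.

Bladt, M. and Nielsen, B. F. (2017). \emph{Matrix-Exponential Distributions in Applied Probability}. Springer.

Bladt, M., Peralta, O. and Yslas, J. (2025). Assessing continuous common-shock risk through matrix distributions. arXiv:2507.15637.

Bladt, M. and Yslas, J. (2023). Robust claim frequency modeling through phase-type mixture-of-experts regression. \emph{Insurance: Mathematics and Economics} 111, 1--22.

Breuer, L. (2014). A semi-explicit density function for Kulkarni's bivariate phase-type distribution. arXiv:1407.7110.

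Furstenberg, H. (1967). Algebraic functions over finite fields. \emph{Journal of Algebra} 7, 271--277.

Karhum\"aki, J. (1977). Remarks on commutative $N$-rational series. \emph{Theoretical Computer Science} 5, 211--217.

Kulkarni, V. G. (1989). A new class of multivariate phase type distributions. \emph{Operations Research} 37, 151--158.

Lopez, A. (2025). Commutative $\N$-rational series of polynomial growth. In \emph{Proceedings of STACS 2025}.

Navarro, A. C. (2019). \emph{Order Statistics and Multivariate Discrete Phase-Type Distributions}. PhD thesis, Technical University of Denmark.

O'Cinneide, C. A. (1990). Characterization of phase-type distributions. \emph{Stochastic Models} 6, 1--57.

Pemantle, R. and Wilson, M. C. (2004). Asymptotics of multivariate sequences II: multiple points of the singular variety. \emph{Combinatorics, Probability and Computing} 13, 735--761.

Peralta, O. (2026). Equivalence and separation for multivariate matrix-exponential and phase-type distribution classes. arXiv:2605.15395.

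Soittola, M. (1976). Positive rational sequences. \emph{Theoretical Computer Science} 2, 317--322.
\endgroup

\end{document}
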